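# Subspace HITS Is Stable for All Weightings at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace HITS scores each of $n$ pages by a diagonal entry of $f(S)$, where $S$ is the co-citation matrix and $f$ is a weighting of its eigenvalues. Ng, Zheng and Jordan proved that, for a single $L$-Lipschitz weighting, a perturbation $E$ moves the score vector by at most $L\|E\|_F$. We strengthen their theorem to a maximal inequality, in which each page is charged for the weighting that moves it most. Over all $L$-Lipschitz weightings the bound is $\sqrt{\log_2 2n}\,L\|E\|_F$, and this constant is exact when $n$ is a power of two. Over the weightings obtained by multiplying the slope of $f$ by a function of total variation at most $V$, we prove a bound independent of $n$. It is the original theorem when $V=0$, and for large $n$ its constant is optimal up to a bounded additive term. We strengthen the Potapov–Sukochev inequality for Schatten norms in the same way.

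## 1. INTRODUCTION

The HITS algorithm [10] ranks pages by the principal eigenvector of a co-citation matrix $S$, and a few new links can change that eigenvector completely. Ng, Zheng and Jordan [11] proposed Subspace HITS as a remedy. It combines the eigenvectors using a weighting $f$ of the eigenvalues. Their Theorem 4 states that if all eigenvectors are used, $f$ is $L$-Lipschitz and $\tilde S=S+E$, then the authority scores satisfy

$$\|a-\tilde a\|_2\le L\|E\|_F. \tag{1}$$

Operator theory has taken this kind of inequality much further. Birman and Solomyak had shown that the same bound holds for the whole matrix $f(S)-f(\tilde S)$ (see [1]). Potapov and Sukochev [14] proved that, in the Schatten $p$-norm,

$$\|f(S)-f(\tilde S)\|_p\le C_pL\|E\|_p,\qquad 1<p<\infty. \tag{2}$$

The optimal order of $C_p$ is $p^2/(p-1)$ [2]. There is also a weak-type bound at $p=1$ [3], and an extension to general Schur multipliers [4].

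These results treat one weighting at a time. They say that under each weighting few pages move much, but they allow those pages to be different for every weighting. This matters because Subspace HITS has no canonical $f$. The experiments in [11] try $\lambda$, $\lambda^2$ and $\lambda^3$, and a user must also decide where to cut off the spectrum. One would like a single small set of pages outside of which *no* choice of weighting produces a large change.

We obtain such a guarantee by moving the supremum over weightings inside the norm in (1). Applying (1) separately to each page does this at a cost of $\sqrt n$. We show that the cost is at most $\sqrt{\log_2 2n}$, and exactly that when $n$ is a power of two. For increasing convex weightings, or for all soft cutoffs of a given increasing weighting, it is below $3.3$. We then prove the corresponding strengthening of (2).

The closest work in network analysis concerns spectral measures. Dong, Benson and Bindel [6] bound the Wasserstein change in the spectral measure averaged over all vertices. Yacoubou Djima and Yim [17] bound the change at a single vertex. Our first theorem bounds the sum of the squared changes over all vertices, and we know of no earlier estimate of that sum beyond those obtained vertex by vertex. In harmonic analysis, a square root of a logarithm also governs maxima of finitely many Fourier multipliers [8].

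## 2. AN EXAMPLE

Suppose that 100 articles each cite the same two papers, and that two new articles cite only the first. Then

$$S=\begin{pmatrix}100&100\\100&100\end{pmatrix},\qquad E=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad \|E\|_F=2.$$

Consider weightings that have slope 1 outside the interval $[1,200]$ and a constant slope inside it. The two scores change as follows.

| Slope on $[1,200]$ | First paper | Second paper |
|---|---|---|
| $1$ | 2.000 | 0.000 |
| $0$ | 1.005 | 0.995 |
| $-1$ | 0.010 | 1.990 |

Every row obeys (1). Yet the weighting decides which paper is affected, and the paper that gained no citations can absorb almost the whole change. The vector of column maxima has length close to $\sqrt2\,\|E\|_F$.

With $n$ pages, one might fear that each page could absorb the whole perturbation under some weighting, giving a factor $\sqrt n$. We will see that each doubling of $n$ adds just one to the square of the factor.

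## 3. OVERVIEW OF SUBSPACE HITS

### 3.1 Scores and spectral measures

Let $A$ be the adjacency matrix, and let $S=A^TA$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $x_i$. The score of page $j$ is

$$a_j(f)=\sum_{i=1}^n f(\lambda_i)(e_j^Tx_i)^2=\int f\,d\mu_j .$$

Here $\mu_j$, the *spectral measure* of the page, puts mass $(e_j^Tx_i)^2$ at $\lambda_i$. Our upper bounds hold for arbitrary real symmetric $n\times n$ matrices $S$ and $\tilde S=S+E$. Quantities computed from $\tilde S$ carry a tilde, and we write

$$\delta_j(f)=\tilde a_j(f)-a_j(f),\qquad W_j=\sup\{|\delta_j(f)|: f\text{ is 1-Lipschitz}\}.$$

Thus $W_j$ is the Wasserstein-1 distance between $\mu_j$ and $\tilde\mu_j$. Adding a constant to $f$ does not affect $\delta_j(f)$. For a matrix, $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values.

### 3.2 Families of weightings

A *window* is a measurable function $g:\mathbb R\to[-1,1]$. It turns an $L$-Lipschitz weighting $f$ into another one,

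$$f_g(\lambda)=\int_0^\lambda g(s)f'(s)\,ds .$$

For $0\le V\le\infty$, define the vector $\Delta(f,V)$ by

$$\Delta_j(f,V)=\sup\{|\delta_j(f_g)|: g\text{ is a window of total variation at most }V\}.$$

The window, including the positions of its jumps, may differ from page to page. At one extreme, $\Delta_j(f,0)=|\delta_j(f)|$ is the quantity in (1). At the other, $\Delta_j(f,\infty)\le LW_j$, with equality for $f(\lambda)=L\lambda$. Throughout, we put

$$m=\min\{n,\,1+V/4\}.$$

## 4. ANALYSIS OF STABILITY

### 4.1 Stability under all weightings

Let $H_j$ be the Shannon entropy, in bits, of $(\mu_j+\tilde\mu_j)/2$. This measure has at most $2n$ atoms, so $H_j\le\log_2 2n$. If $H_j=0$, then $W_j=0$, and we read $W_j^2/H_j$ as zero.

**THEOREM 1.** *For all symmetric $S$ and $\tilde S=S+E$,*

$$\sum_{j=1}^n \frac{W_j^2}{H_j}\le\|E\|_F^2. \tag{3}$$

*In particular, with each supremum taken over all $L$-Lipschitz $f$,*

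$$\sum_{j=1}^n\sup_f|a_j(f)-\tilde a_j(f)|^2\le \log_2(2n)\,L^2\|E\|_F^2. \tag{4}$$

All proofs are in the Appendix, but the idea is short. Cut the spectrum at random points until the eigenvalues are separated. This produces a binary tree, and it splits the perturbation into orthogonal pieces, one for each cut. The change in a score is an average of sums of these pieces, and the weighting only supplies bounded coefficients. A piece can affect a page only if its cut divides the page's spectral mass. The total amount of such division is controlled by the entropy.

### 4.2 Stability independent of the number of pages

Limiting the oscillation of the window removes the dependence on $n$. The base weighting $f$ can still be any Lipschitz function.

**THEOREM 2.** *Let $f$ be $L$-Lipschitz and let $0\le V<\infty$. Then*

$$\|\Delta(f,V)\|_2\le\Big(1+\min\{1,V/2\}+\sqrt{\log_2(1+8V)}\Big)L\|E\|_F. \tag{5}$$

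For $V=0$ this is (1), with the same constant. Taking $V=1$ gives a constant below $3.3$ and covers two useful families.

- **All increasing convex $L$-Lipschitz weightings.** Take $f(\lambda)=L\lambda$ and let $g$ be nondecreasing with values in $[0,1]$. This includes all powers $\lambda^q$ with $q\ge1$, scaled to have slope at most $L$ on the range of the two spectra.
- **All soft cutoffs of an increasing $f$.** The window $g=1_{(t,\infty)}$ gives the weighting $(f(\lambda)-f(t))_+$, up to a constant. It uses only eigenvectors with eigenvalue above $t$, and no eigengap at $t$ is needed.

### 4.3 Stability in other norms

**THEOREM 3.** *Let $f$ be $L$-Lipschitz. There is an absolute constant $C$ such that*

$$\|\Delta(f,V)\|_p\le Cp\sqrt{\log_2 2m}\;L\|E\|_p\qquad(2\le p<\infty). \tag{6}$$

*For $1<p<2$ there is a constant $C_p'$, depending only on $p$, such that*

$$\|\Delta(f,V)\|_p\le C_p'(1+V)\,L\|E\|_p. \tag{7}$$

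To compare this with (2), take $V=0$ and choose coordinates in which $f(\tilde S)-f(S)$ is diagonal. The left side becomes $\|f(\tilde S)-f(S)\|_p$. So the Potapov–Sukochev inequality for matrices is the case $V=0$. For each fixed $V$, the maximal inequality (6) keeps the optimal order in $p$ found in [2].

### 4.4 Sharpness

Let $K_p(n,V)$ be the least $K$ such that $\|\Delta(f,V)\|_p\le KL\|E\|_p$ holds for all $S$, $E$ and $L$-Lipschitz $f$.

**THEOREM 4.** *Let $d=\lfloor\log_2m\rfloor$.*

*(a) For $2\le p<\infty$, we have $K_p(n,V)\ge\sqrt{(d+1)/(p-1)}$. This remains true if $S$ and $\tilde S$ must have the form $A^TA$ for zero-one matrices $A$ with $n$ columns.*

*(b) For $1<p<2$, we have $K_p(n,V)\ge\frac14m^{1/p-1/2}$.*

Together with Theorem 1, this gives

$$K_2(n,\infty)=\sqrt{\log_2 2n}\qquad\text{when $n$ is a power of two.}$$

Since $1+8V\le32(1+V/4)$, Theorems 1 and 2 also give, for all $n$ and $V$,

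$$\sqrt{\log_2m}\le K_2(n,V)\le2+\sqrt{5+\log_2m}.$$

For each fixed $p\ge2$, the order $\sqrt{\log 2m}$ in (6) is optimal. Part (b) shows that no logarithmic bound is possible for $p<2$. In that range we have not determined the exact growth in $V$.

## 5. CONSEQUENCES FOR RANKINGS

**One exceptional set.** Fix $\eta>0$. By (4), at most $\log_2(2n)\|E\|_F^2/\eta^2$ pages have $W_j>\eta$. Take any two pages outside this set and any $L$-Lipschitz weighting. If their scores differ by more than $2L\eta$, the perturbation preserves their order.

**Increasing weightings.** An increasing $L$-Lipschitz function has the form $(L\lambda+\phi(\lambda))/2$, where $\phi$ is $L$-Lipschitz. Under such a weighting, score $j$ changes by at most $L(|E_{jj}|+W_j)/2$. The factor $\sqrt{\log_2 2n}$ therefore improves to $(1+\sqrt{\log_2 2n})/2$, which is below $2.8$ for a million pages.

**Counting links.** Suppose $\ell$ links are added or deleted. Apply (4) to $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and the functions $s\mapsto f(s^2)$. Over all $f$ for which this function is $L$-Lipschitz, the squared worst-case changes of all hub and authority scores sum to at most $2\ell L^2\log_2 4n$.

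## 6. SUMMARY

The stability guarantee for Subspace HITS survives when every page is evaluated under its own worst weighting. The cost is an absolute constant for convex weightings and soft cutoffs. For all Lipschitz weightings it is $\sqrt{\log_2 2n}$, which is exact for powers of two. The logarithmic bounds extend to every finite $p\ge2$ and fail for $p<2$, where the optimal dependence on $V$ remains open.

## Appendix: Proofs of the Stability Bounds

### A.1 Random cuts and entropy

By scaling we may take $L=1$. For a Lipschitz function $\phi$, define

$$B=\begin{pmatrix}S&0\\0&\tilde S\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix},\qquad F_\phi=\Omega\,\phi(B)-\phi(B)\,\Omega .$$

The diagonal blocks of $F_\phi$ vanish, and both off-diagonal blocks equal $\phi(\tilde S)-\phi(S)$. Write $F$ for the case $\phi(\lambda)=\lambda$, so that $\|F\|_p=2^{1/p}\|E\|_p$.

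We call the $2n$ vectors $v_j^\pm=(e_j,\pm e_j)/\sqrt2$ the *test vectors*. They form an orthonormal basis, and

$$(v_j^\pm)^TF_\phi v_j^\pm=\pm\delta_j(\phi). \tag{8}$$

Let $b_1<\dots<b_N$ be the distinct eigenvalues of $B$, with spectral projections $P_i$. Since $P_iF_\phi P_l=(\phi(b_l)-\phi(b_i))P_i\Omega P_l$, we have $P_iFP_i=0$ and

$$F_\phi=\sum_{i\ne l}\frac{\phi(b_l)-\phi(b_i)}{b_l-b_i}\,P_iFP_l. \tag{9}$$

Build a random binary tree whose nodes are intervals of indices, starting from the root $\{1,\dots,N\}$. At a node $I=\{i,\dots,l\}$ with $i<l$, draw a cut $s_I$ uniformly from $(b_i,b_l)$. The children $I^-$ and $I^+$ consist of the indices in $I$ whose eigenvalues lie below and above the cut. The leaves are singletons. Put $P_I=\sum_{i\in I}P_i$, and for each internal node put

$$D_I=P_{I^-}FP_{I^+}+P_{I^+}FP_{I^-}.$$

Sums involving $D_I$ run over internal nodes. Each pair of distinct indices is separated at exactly one node, so

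$$\sum_ID_I=F,\qquad\sum_I\|D_I\|_F^2=\|F\|_F^2. \tag{10}$$

This cutting rule is that of the one-dimensional Mondrian process [16]. Representing an operator as an average of martingale transforms, as the next lemma does, is a familiar method for singular integrals [7].

**LEMMA 5.** *For every Lipschitz $\phi$, we have $F_\phi=\mathbb E\sum_I\phi'(s_I)D_I$.*

**Proof.** Fix $i<l$. We claim that, starting from any node containing $i$ and $l$, the cut that separates them is uniform on $(b_i,b_l)$. Conditional on the first cut landing in this interval, it is uniform there. Otherwise both indices pass to the same smaller child, and induction on the size of the node applies. The expected coefficient of $P_iFP_l$, and of its transpose, is thus the average of $\phi'$ over $(b_i,b_l)$. This agrees with (9). □

For a fixed tree and a unit vector $v$, define

$$\pi(I)=\|P_Iv\|_2^2,\qquad w_I=\frac{4\pi(I^-)\pi(I^+)}{\pi(I)},\qquad\sigma(v)^2=\sum_I\|D_Iv\|_2^2 .$$

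Nodes with $\pi(I)=0$ contribute zero throughout. By (10), the sum of $\sigma(v)^2$ over the test vectors is $\|F\|_F^2$. Let $h$ be the binary entropy function, in bits.

**LEMMA 6.** *For every set $\mathcal T$ of internal nodes,*

$$\sum_{I\in\mathcal T}|v^TD_Iv|\le\sigma(v)\Big(\sum_{I\in\mathcal T}w_I\Big)^{1/2}.$$

*Moreover, $w_I\le\pi(I)\,h\big(\pi(I^-)/\pi(I)\big)$.*

**Proof.** Let $\kappa=v^TP_{I^-}FP_{I^+}v$, so that $v^TD_Iv=2\kappa$. For either child, $\kappa=\langle P_{I^\pm}v,P_{I^\pm}D_Iv\rangle$. If one child has mass zero, then $\kappa=0$. Otherwise,

$$\frac{\kappa^2}{\pi(I^-)}+\frac{\kappa^2}{\pi(I^+)}\le\|P_{I^-}D_Iv\|_2^2+\|P_{I^+}D_Iv\|_2^2=\|D_Iv\|_2^2.$$

In both cases $|v^TD_Iv|\le\sqrt{w_I}\,\|D_Iv\|_2$, and Cauchy–Schwarz gives the first claim.

The second claim is the standard inequality $4t(1-t)\le h(t)$. To verify it, put $t=(1+x)/2$ and expand

$$1-h(t)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)\ln2}.$$

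The coefficients are positive and sum to one, so the series is at most $x^2=1-4t(1-t)$. □

**Proof of Theorem 1.** Let $v=v_j^\pm$. The leaf masses $\pi(\{i\})$ are those of $(\mu_j+\tilde\mu_j)/2$. By Lemma 6 and the chain rule for entropy, every tree satisfies

$$\sum_Iw_I\le\sum_I\pi(I)\,h\big(\pi(I^-)/\pi(I)\big)=H_j.$$

Equation (8) and Lemmas 5 and 6 now give

$$W_j\le\mathbb E\sum_I|v^TD_Iv|\le\sqrt{H_j}\;\mathbb E\,\sigma(v). \tag{11}$$

Hence $W_j^2/H_j\le\mathbb E\,\sigma(v_j^\pm)^2$. Summing over the $2n$ test vectors yields

$$2\sum_jW_j^2/H_j\le\|F\|_F^2=2\|E\|_F^2.\qquad\square$$

### A.2 Windows of bounded variation

Fix a tree. For a symmetric matrix $X$, let

$$M_X(v)=\max_{\mathcal A}\sum_{I\in\mathcal A}|v^TP_IXP_Iv|,$$

where $\mathcal A$ ranges over families of pairwise disjoint nodes. We regard $M_X$ and $\sigma$ as vectors indexed by the test vectors. The next proof adapts the classical $TT^*$ argument for Doob's inequality; see [9] for the noncommutative form of that inequality.

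**LEMMA 7.** *For $2\le p\le\infty$, we have $\|M_X\|_p\le2\|X\|_p$.*

**Proof.** For each test vector $v$, choose a maximizing family $\mathcal A_v$ and signs such that

$$M_X(v)=\operatorname{tr}(XQ_v),\qquad Q_v=\sum_{I\in\mathcal A_v}\pm P_Ivv^TP_I.$$

It suffices to bound the linear map $Y\mapsto(\operatorname{tr}YQ_v)_v$. Its norm for $p=\infty$ is at most 1, because $\|Q_v\|_1\le1$. By complex interpolation, only $p=2$ remains. By duality, we must show that $Z=\sum_vc_vQ_v$ satisfies $\|Z\|_F\le2\|c\|_2$.

The inner product of $P_Ivv^TP_I$ and $P_Juu^TP_J$ is $(v^TP_{I\cap J}u)^2\ge0$. We may therefore assume that all signs are positive and $c\ge0$. Two nodes that meet are nested, and a node lies in at most one member of $\mathcal A_u$. By the symmetry between the cases $I\subseteq J$ and $J\subseteq I$,

$$\begin{aligned}\|Z\|_F^2&=\sum_{v,u}c_vc_u\sum_{I\in\mathcal A_v,\,J\in\mathcal A_u}(v^TP_{I\cap J}u)^2\\&\le2\sum_{v,u}c_vc_u\sum_{I\in\mathcal A_v}(v^TP_Iu)^2\\&=2\operatorname{tr}\Big(Z\sum_uc_uuu^T\Big)\le2\|Z\|_F\|c\|_2.\qquad\square\end{aligned}$$

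Now put $G_I=f'(s_I)D_I$, which is defined almost surely, and $G=\sum_IG_I$. Then $\|G\|_F\le\|F\|_F$ and

$$P_IGP_I=\sum_{J\subseteq I}G_J. \tag{12}$$

**LEMMA 8.** *Let $g$ be a window of total variation at most $V<\infty$, and let $\beta=\min\{1,V/2\}$. For every unit vector $v$,*

$$\Big|\sum_Ig(s_I)\,v^TG_Iv\Big|\le(1-\beta)|v^TGv|+\beta M_G(v)+\sqrt{\log_2(1+8V)}\;\sigma(v).$$

**Proof.** Each gap $(b_i,b_{i+1})$ contains exactly one cut. Let $\theta_i$ be the value of $g$ there. Put $\alpha=|v^TGv|$ and

$$\Psi(x)=\alpha+\min\{1,x\}\,(M_G(v)-\alpha)+\sqrt{\log_2(1+16x)}\;\sigma(v).$$

Since $M_G(v)\ge\alpha$, the function $\Psi$ is concave and nondecreasing on $[0,\infty)$. The desired bound is $\Psi(V/2)$.

First suppose that every $\theta_i$ is $\pm1$, with $\nu$ sign changes. We prove the bound $\Psi(\nu)$. For $\nu=0$ the sum is $\pm v^TGv$, so assume $\nu\ge1$. Mark leaf $i$, for $1<i<N$, when $\theta_{i-1}\ne\theta_i$. Let $\nu(I)$ count the marked leaves in $I$, and call $I$ *unmarked* if $\nu(I)=0$.

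The maximal unmarked nodes are disjoint, and all cuts inside any one of them carry the same sign. By (12), the unmarked nodes together contribute at most $M_G(v)$. The other internal nodes are of two kinds.

*Nodes with an unmarked child $I'$.* Here $w_I\le4\pi(I')$. These children are maximal unmarked nodes and hence disjoint, so these $w_I$ sum to at most 4.

*Nodes with marks in both children.* By Lemma 6 and Gibbs' inequality,

$$w_I\le\pi(I^-)\log_2\frac{\nu(I)}{\nu(I^-)}+\pi(I^+)\log_2\frac{\nu(I)}{\nu(I^+)}.$$

Sum over these nodes and collect the coefficient of each leaf mass. Along the path to a leaf, the counts $\nu(I)$ start at $\nu$ and never increase, and those appearing in the logarithms are at least 1. By telescoping, each coefficient is at most $\log_2\nu$. So these $w_I$ sum to at most $\log_2\nu$.

By Lemma 6, the two kinds together contribute at most $\sqrt{4+\log_2\nu}\;\sigma(v)$. This proves the bound $\Psi(\nu)$.

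For general $\theta_i\in[-1,1]$, draw one number $u$ uniformly from $[-1,1]$. The signs $\operatorname{sgn}(\theta_i-u)$ have means $\theta_i$, and their expected number of changes is $\frac12\sum_i|\theta_i-\theta_{i-1}|\le V/2$. Averaging over $u$ and applying Jensen's inequality to $\Psi$ completes the proof. □

**Proof of Theorem 2.** Apply Lemma 5 to $\phi=f_g$. The bound in Lemma 8 does not depend on $g$, so for $v=v_j^\pm$,

$$\Delta_j(f,V)\le\mathbb E\Big[(1-\beta)|v^TGv|+\beta M_G(v)+\sqrt{\log_2(1+8V)}\;\sigma(v)\Big]. \tag{13}$$

Take $\ell_2$ norms over the test vectors. The left side gives $\sqrt2\,\|\Delta(f,V)\|_2$. For every tree, the vectors $(v^TGv)_v$, $M_G$ and $\sigma$ have norms at most $\|F\|_F$, $2\|F\|_F$ and $\|F\|_F$, respectively. Minkowski's inequality and $\|F\|_F=\sqrt2\,\|E\|_F$ give (5). □

### A.3 Other norms

Besides (2), we use two known results.

**Martingale transforms** ([12], with the constant from [15]). Let $d_k$ be martingale differences for the trace-preserving conditional expectations onto an increasing sequence of unital $*$-algebras of matrices. If $\gamma_k\in[-1,1]$ and $2\le p<\infty$, then $\|\sum\gamma_kd_k\|_p\le C_0p\|\sum d_k\|_p$, where $C_0$ is absolute.

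**Imaginary powers** ([14]; see also [5], combined with the boundedness of triangular truncation). Write $x_+^{\mathrm is}$ for $x^{\mathrm is}$ when $x>0$, and for $0$ otherwise. Let $1<r<\infty$, and let $s$, $x_i$, $y_l$ be real. Multiplying the $(i,l)$ entry of a matrix by $(x_i-y_l)_+^{\mathrm is}$ increases its Schatten $r$-norm by a factor of at most $c(r)(1+|s|)$, where $c(r)$ depends only on $r$.

**Proof of Theorem 3.** First let $p\ge2$. Starting from the leaves of the tree, merge one pair of siblings at a time. The matrices that are block diagonal for the successive partitions form increasing algebras, and the martingale differences of $F$ are exactly the $D_I$. Hence $\|G\|_p\le C_0p\|F\|_p$.

The diagonal of a matrix has $\ell_r$ norm at most its Schatten $r$-norm when $r\ge1$. With independent random signs $\gamma_I$, we therefore have

$$\|\sigma\|_p^2\le\Big\|\sum_ID_I^2\Big\|_{p/2}=\Big\|\mathbb E_\gamma\Big(\sum_I\gamma_ID_I\Big)^2\Big\|_{p/2}\le(C_0p)^2\|F\|_p^2.$$

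Taking $\ell_p$ norms in (13), with Lemma 7, gives the constant $C_0p\big(2+\sqrt{\log_2(1+8V)}\big)$. Taking them in (11) gives $C_0p\sqrt{\log_22n}$. The smaller of the two proves (6).

Now let $1<p<2$ and $1/p+1/q=1$. We first show that

$$\Big\|\Big(\sup_t\big|\delta_j\big((\cdot-t)_+\big)\big|\Big)_j\Big\|_p\le C_p''\|E\|_p, \tag{14}$$

using the factorization method of [13, 14]. By continuity and duality, it suffices to bound $\sum_jc_j\delta_j((\cdot-t_j)_+)$, where $\|c\|_q\le1$ and no $t_j$ is an eigenvalue of $B$.

Extend $e^x$ from $x\le0$ to a Schwartz function. Fourier inversion gives a Schwartz function $\psi$ with $u=\int\psi(s)u^{\mathrm is}ds$ for $0<u\le1$. The divided difference of $(\cdot-t)_+$ at $b_i<b_l$ is 0 if both points lie below $t$, and 1 if both lie above. When $b_i<t<b_l$, it equals

$$\frac{b_l-t}{b_l-b_i}=\int\psi(s)(b_l-t)^{\mathrm is}(b_l-b_i)^{-\mathrm is}\,ds.$$

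Let $Y$ have columns $|c_j|^{1/2}v_j^+$, and let $Y_s$ have columns $|c_j|^{1/2}(B-t_j)_+^{\mathrm is}v_j^+$. Put

$$\Theta=\operatorname{diag}(\operatorname{sgn}c_j),\qquad F^{(s)}=\sum_{i<l}(b_l-b_i)^{-\mathrm is}P_iFP_l.$$

By (8), (9) and $P_iFP_i=0$, the sum to be bounded is

$$\operatorname{tr}(\Theta Y_0^TFY_0)+2\int\psi(s)\operatorname{tr}\big(\Theta(Y-Y_0)^TF^{(s)}Y_s\big)\,ds.$$

We have $\|Y\|_{2q}\le1$. Applying the bound on imaginary powers in an eigenbasis of $B$ gives

$$\|Y_s\|_{2q}\le c(2q)(1+|s|),\qquad\|F^{(s)}\|_p\le c(p)(1+|s|)\|F\|_p.$$

Hölder's inequality with exponents $2q,p,2q$ proves (14).

Finally, $f$ is a difference of two nondecreasing 1-Lipschitz functions, and $f_g$ is linear in $f$. At the cost of a factor 2, assume that $f$ is nondecreasing. If $g$ has variation at most $V<\infty$, then $g=g(-\infty)+\int1_{(t,\infty)}\,dg(t)$ almost everywhere, where $dg$ has total variation at most $V$. Hence

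$$\delta_j(f_g)=g(-\infty)\,\delta_j(f)+\int\delta_j\big((f-f(t))_+\big)\,dg(t).$$

Apply (14) to the pair $f(S),f(\tilde S)$, and then apply (2). This gives (7). □

### A.4 Lower bounds

**Proof of Theorem 4.** Take $f(\lambda)=\lambda$ and $r=2^d$. Then $r\le n$ and $4(r-1)\le V$. We construct $r\times r$ matrices and pad them with zeros. Any 1-Lipschitz function with at most $2r-1$ linear pieces is admissible, because its derivative has variation at most $4(r-1)$.

*(a)* Index the pages by $z\in\{\pm1\}^d$. Let $X_k$ be the permutation matrix that flips coordinate $k$, and let $Z_k$ be diagonal with entries $z_k$. For a large integer $R$, put

$$S=\sum_{k=1}^dR^kX_k,\qquad E=\mathrm{Id}+\sum_{k=1}^dZ_k.$$

Terms with different $k$ act on different tensor factors. Thus $\mu_z$ is the law of $\sum_kR^k\xi_k$ for independent uniform signs $\xi_k$. The matrix $R^kX_k+Z_k$ has eigenvalues $\pm\rho_k$, where $\rho_k=\sqrt{R^{2k}+1}$. So $\tilde\mu_z$ is the law of $1+\sum_k\rho_k\xi_k$ for independent signs with means $z_k/\rho_k$.

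For page $z$, define $\phi$ at $2r$ points by

$$\phi\Big(\xi_0+\sum_{k=1}^dR^k\xi_k\Big)=\xi_0+\sum_{k=1}^dz_kR^k\xi_k,\qquad\xi_0\in\{0,1\},\quad\xi_k=\pm1.$$

Interpolate linearly and extend the two end pieces. Consider two of these points, and let $k$ be the largest index at which they differ. If $k\ge1$, the points and their images are both at distance $2R^k(1+O(1/R))$. If $k=0$, both distances are 1. Hence $\phi$ is admissible after division by $1+O(1/R)$. Since $\rho_k-R^k=O(1/R)$,

$$\delta_z(\phi)=1+\sum_{k=1}^d\frac{R^k}{\rho_k}+O(1/R)\longrightarrow d+1\qquad(R\to\infty).$$

It follows that $\liminf_R\|\Delta(f,V)\|_p\ge r^{1/p}(d+1)$. Khintchine's inequality gives $\|E\|_p\le r^{1/p}\sqrt{(p-1)(d+1)}$, which proves the bound.

To obtain co-citation matrices, add the same large integer multiple of the identity to $S$ and $\tilde S$, and translate $\phi$ accordingly. Both matrices are then diagonally dominant with nonnegative integer entries. Every such symmetric matrix equals $A^TA$ for a zero-one matrix $A$ with one or two ones in each row.

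*(b)* Taking $E=\mathrm{Id}$ shows that $K_p\ge1$, which settles the case $d=0$. Otherwise, let $u_0,\dots,u_{r-1}$ be the columns of an orthogonal Hadamard matrix, with entries $\pm r^{-1/2}$ and $u_0$ constant and positive. Put

$$S=\sum_{i=1}^{r-1}3^iu_iu_i^T,\qquad E=\varepsilon\sum_{i=1}^{r-1}(u_iu_0^T+u_0u_i^T).$$

Then $\|E\|_p=2^{1/p}\varepsilon\sqrt{r-1}$. For smooth $\phi$, the Daleckii–Krein derivative formula (see [1]) gives

$$\phi(\tilde S)-\phi(S)=\varepsilon\sum_{i=1}^{r-1}\frac{\phi(3^i)-\phi(0)}{3^i}(u_iu_0^T+u_0u_i^T)+o(\varepsilon). \tag{15}$$

For page $j$, interpolate linearly the values $\phi(0)=0$ and $\phi(3^i)=\frac12\,3^i\operatorname{sgn}(e_j^Tu_i)$. This function is 1-Lipschitz and has $r-1$ pieces. Mollification approximates it uniformly without increasing its Lipschitz constant or the variation of its derivative. So (15) gives

$$\liminf_{\varepsilon\downarrow0}\Delta_j(f,V)/\varepsilon\ge(r-1)/r.$$

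Since $r\ge2$ and $r>m/2$, we conclude that

$$K_p(n,V)\ge2^{-1/p}\sqrt{\frac{r-1}{r}}\;r^{1/p-1/2}\ge\tfrac14m^{1/p-1/2}.\qquad\square$$
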